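\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\QD}{\mathrm{QD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Quality-Diversity Algorithms Can Provably Be Optimal\\ for Illuminating Additive Behavior Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quality-Diversity (QD) algorithms are meant to illuminate a behavior space, i.e., to find a good solution in each of its cells. Their success is measured by the QD-Score, the total value of these solutions. Known guarantees for NP-hard problems, however, mostly concern one solution and a specially chosen behavior descriptor. We analyze the unmodified MAP-Elites algorithm on monotone objectives with submodularity ratio $\gamma$ under a size constraint $k$. The behavior of a set is its size together with the sum of its items' features, which may lie in any abelian group. We assume that each feature is carried by at least $k$ items (as when items may be repeated), and that the number of cells is polynomial in $k$, or more generally $k^{o(\log k)}$. We prove that, in expected time polynomial in the numbers of items and cells, MAP-Elites fills every cell and attains the ratio $1-e^{-\gamma}-o(1)$ as $k\to\infty$, both in almost all cells and in the QD-Score. No algorithm with polynomially many evaluations guarantees a better constant on this class. For each fixed finite set of integer feature vectors, we also characterize the best possible asymptotic QD-Score ratio, and prove that MAP-Elites attains it. In contrast, for some descriptors in the class, any method that searches each cell separately with polynomially many evaluations guarantees at most $1/2+\eps$ if $\gamma=1$, and at most $\eps$ if $\gamma<1$.
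\end{abstract}

\section{Introduction}

An optimizer returns one solution, but a user often wants to know how good a solution can be for each combination of some properties of interest. Quality-Diversity (QD) algorithms~\cite{pugh} address this task, which is called illumination. The best known of them, MAP-Elites~\cite{mouret}, divides the space of behaviors into cells and keeps the best solution found in each. The resulting archive lets a damaged robot switch to another gait~\cite{cully}, or shows a game designer the strongest deck of cards found for each mean and variance of the card costs~\cite{fontaine}. The user chooses the behavior descriptor, and the whole archive is the output. Its standard measure of quality is the QD-Score, the sum of the stored objective values.

Theory has mainly treated the archive as a tool for finding one solution. Nikfarjam et al.~\cite{nikfarjam} designed descriptors under which MAP-Elites performs dynamic programming for the knapsack problem. Bossek and Sudholt~\cite{bossek} analyzed the time to fill the archive, and obtained guarantees for submodular maximization and minimum spanning trees. Qian et al.~\cite{qian} proved that, with the size of a set as the descriptor, MAP-Elites attains the optimal ratio $1-e^{-\gamma}$ for size-constrained maximization of a monotone function with submodularity ratio $\gamma$. They proved a similar result for set cover, and gave instances of both problems on which $(\mu+1)$-EA needs exponential expected time. Many cells are considered at once by Schmidbauer et al.~\cite{schmidbauer}, who add Boolean conjunctions to the descriptor for submodular problems, and by Dang et al.~\cite{dang}, who study all-pairs shortest paths. Qian et al.\ left it open to show, through the QD-Score, that QD algorithms build a better map than a separate search in each cell.

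In this paper, we ask how good the map of MAP-Elites is when the descriptor is not tailored to the analysis, and whether any algorithm can build a better one. We keep the objectives of~\cite{qian} and consider \emph{additive} descriptors. Each item has a feature in an abelian group, and the behavior of a set is its size together with the sum of its features. Examples are counts for overlapping categories, total costs, signed imbalances, moments and residues. We assume throughout that each feature that occurs is carried by at least $k$ items, where $k$ is the size budget. A cell is now defined by exact equality constraints, which the greedy algorithm behind the earlier proofs does not respect.

We prove three results, all for large $k$.
\begin{itemize}
\item For every such descriptor with $k^{o(\log k)}$ cells, MAP-Elites attains the ratio $1-e^{-\gamma}-\eps$ in all but a $k^{-1/12}$ fraction of the cells, and also in the QD-Score (\textbf{Theorem~\ref{thm:main}}). The expected time is polynomial in the numbers of items and cells. Nothing further is assumed about the objective or the features. The constant is optimal for this class (\textbf{Corollary~\ref{cor:opt}}).
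\item For a descriptor that counts the items in sufficiently many groups, any separate search with $2^{\sqrt k}$ evaluations per cell fails on some instance with overwhelming probability. Its QD-Score ratio is at most $1/2+\eps$ if $\gamma=1$, and at most $\eps$ if $\gamma<1$ (\textbf{Theorem~\ref{thm:sep}}). This answers the question of~\cite{qian}.
\item For each fixed finite set of integer feature vectors, MAP-Elites attains a QD-Score ratio $\rho-\eps$, where $\rho$ depends only on $\gamma$ and the dimension (\textbf{Theorem~\ref{thm:fixed}}). No algorithm with $2^{\sqrt k}$ evaluations guarantees $\rho+\eps$ (\textbf{Theorem~\ref{thm:hard}}). Thus, MAP-Elites is optimal for each of these descriptors individually.
\end{itemize}

The closest work outside evolutionary computation is that of Mizrachi et al.~\cite{mizrachi}, on monotone submodular maximization with constantly many packing and covering constraints. Their greedy dynamic program keeps one set for each vector of constraint values, much like an archive. They prove the ratio $1/e$ for it, with the covering constraints met up to a factor of 2. By a continuous relaxation they obtain $1-1/e-\eps$, with these constraints met up to a factor of $1-\eps$. They need no assumption on the supply of features, but neither guarantee places a solution in a prescribed cell. Rubinstein and Zhao~\cite{rz} proved that the greedy algorithm is optimal for every distribution of large size budgets. This is the counterpart of Theorems~\ref{thm:fixed} and~\ref{thm:hard} for the size descriptor and $\gamma=1$.

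Our main technical step is a structural fact that does not involve the objective (Lemma~\ref{lem:regular}). Take any solution in a typical cell, and draw almost as many items from it as it contains, with replacement. Then the few remaining positions can, with high probability, be filled so as to return exactly to that cell. We prove this with tools from additive combinatorics.

Section~\ref{sec:pre} describes the algorithms. Section~\ref{sec:add} treats general additive descriptors, Section~\ref{sec:fixed} treats fixed feature sets, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

A solution is a subset $X$ of a set $V$ of $n$ items, or equivalently a string of $n$ bits. It has an objective value $f(X)$ and a behavior $b(X)$. Each value of $b$ is one cell.

\subsection{MAP-Elites Algorithm}

Algorithm~\ref{alg:me} is the version of MAP-Elites analyzed in~\cite{qian}. We write $M_z$ for the solution stored in cell $z$, called its elite. An occupied cell stays occupied, and the value of its elite never decreases.

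\begin{algorithm}[ht]
\caption{MAP-Elites}\label{alg:me}
\begin{algorithmic}[1]
\STATE Start with all cells empty
\FOR{$i=1,2,\ldots$}
\IF{$i\le I$}
\STATE Let $X$ be a uniformly random subset of $V$
\ELSE
\STATE Obtain $X$ from a uniformly random elite by flipping each bit independently with probability $1/n$
\ENDIF
\STATE If cell $b(X)$ is empty or $f(X)>f(M_{b(X)})$, set $M_{b(X)}\gets X$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Separate Search}

A \emph{separate search} runs one algorithm for each cell $x$. This algorithm evaluates $f$ only on solutions in $x$, learns nothing from the other runs, and outputs a solution in $x$. It is otherwise unrestricted: it knows $b$, may be randomized, and may use unlimited computation. This includes any evolutionary algorithm, with any population size, operators and restarts, that treats solutions outside its cell as infeasible and does not evaluate $f$ on them.

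\subsection{Algorithm Settings and Performance Measurement}

A solution is feasible if $|X|\le k$. As in~\cite{qian},\ MAP-Elites gives infeasible solutions the value $-1$ and files them by their size alone. Let $N$ be the number of cells of feasible solutions, so that the archive holds at most $N+n$ elites. The number $I$ of initial solutions may be anything from $1$ to $N$.

Let $\OPT_x$ be the largest value of $f$ in a feasible cell $x$. The QD-Score is $\sum_x f(M_x)$, taken over the occupied feasible cells. Its optimum is $\QD^*=\sum_x\OPT_x$, and the \emph{QD-Score ratio} is the quotient of the two. Running time is the number of evaluations of $f$.

\section{Additive Behavior Spaces}\label{sec:add}

All objectives are monotone and satisfy $f(\emptyset)=0$.

\begin{definition}[Submodularity Ratio~\cite{das}]
Let $\gamma\in(0,1]$. The function $f$ has submodularity ratio at least $\gamma$ if, for all $X,Y\subseteq V$,
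\begin{equation}\label{eq:gamma}
\sum_{v\in Y}\big(f(X\cup\{v\})-f(X)\big)\ge\gamma\big(f(X\cup Y)-f(X)\big).
\end{equation}
\end{definition}

The case $\gamma=1$ is submodularity. Our positive results use Eq.~\eqref{eq:gamma} only for $|X|<k$ and $|Y|\le k$, so they also hold with the parameter $\gamma_{\min}$ of~\cite{qian}.

\begin{definition}[Additive Illumination]\label{def:prob}
An instance consists of a monotone function $f$ with submodularity ratio at least $\gamma$, a budget $k$, and a feature $a_v$ in an abelian group $\Gamma$ for each $v\in V$. Each feature that occurs is carried by at least $k$ items. The descriptor is
\[
b(X)=\Big(|X|,\ \sum_{v\in X}a_v\Big)\in\Z\times\Gamma .
\]
\end{definition}

Items with the same feature may contribute very differently to $f$. If items may be selected repeatedly, the supply condition is met by listing each item $k$ times. If the features lie in $\Z^d$ for a constant $d$ and have entries polynomial in $k$, then $N$ is polynomial in $k$.

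Write $b(v)=b(\{v\})$ and $A=\{b(v):v\in V\}$. For $u\in\Z\times\Gamma$, let $|u|$ denote its first coordinate, which we call its size. Let $C_j$ be the set of sums of at most $j$ elements of $A$, with repetitions and the empty sum allowed, and let $C_\infty=\bigcup_jC_j$. A set of fewer than $k$ items misses an item of each feature. Hence the feasible cells are exactly the elements of $C_k$, and $N=|C_k|\ge k+1$. For the same reason, if $x,z\in C_k$ and $x-z\in C_\infty$, then each solution in $z$ extends to a solution in $x$, so $\OPT_x\ge\OPT_z$.

By Eq.~\eqref{eq:gamma}, $j\le k$ greedy steps give a set of size $j$ and value at least $(1-e^{-\gamma j/k})\max_x\OPT_x$. This set extends to $|C_{k-j}|$ different cells, and therefore
\begin{equation}\label{eq:qdstar}
\QD^*\ge(1-e^{-\gamma j/k})\,|C_{k-j}|\,\max_x\OPT_x .
\end{equation}

\subsection{Analysis of MAP-Elites}

Theorem~\ref{thm:main} extends the guarantee of~\cite{qian} from the best solution to the map. The idea is to walk through the archive by adding independent random items of an optimal solution, in the spirit of the Poisson process analysis of~\cite{ccpv}. The values of the elites along this walk grow at the greedy rate. The difficulty is to end the walk in the right cell.

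\begin{theorem}\label{thm:main}
For each $\eps\in(0,1)$ there are $\delta>0$ and $k_0$ with the following property. On every instance of additive illumination with $k\ge k_0$ and $N\le k^{\delta\ln k}$, MAP-Elites reaches in expected time
\[
O\big(n(N+n)(\eps^{-1}kN\log N+\log n)\big)
\]
an archive in which
\begin{enumerate}
\item all $N$ feasible cells are occupied;
\item $f(M_x)\ge(1-e^{-\gamma}-\eps)\,\OPT_x$ for all feasible cells $x$ outside a set of at most $k^{-1/12}N$ cells, which does not depend on $f$;
\item the QD-Score is at least $(1-e^{-\gamma}-\eps)\,\QD^*$.
\end{enumerate}
\end{theorem}

The proof uses five lemmas. The first two concern the algorithm. Given $\tau,\eta>0$, let $g(z)=\min\{f(M_z),\tau\}$. Call the archive \emph{$(\tau,\eta)$-stable} if it contains $\emptyset$ and, for each occupied $z\in C_{k-1}$ and each $v\notin M_z$, the cell $z+b(v)$ is occupied and
\begin{equation}\label{eq:stable}
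g(z+b(v))\ge\min\{f(M_z\cup\{v\}),\tau\}-\eta .
\end{equation}
Stability may later be lost, but any lower bound that it implies for an elite remains valid.

\begin{lemma}\label{lem:time}
MAP-Elites finds $\emptyset$ in expected time $O(n(N+n)\log n)$. From any archive containing $\emptyset$, it reaches a $(\tau,\eta)$-stable archive in expected time $O(n(N+n)N(1+\tau/\eta))$.
\end{lemma}
\begin{proof}
After initialization, an iteration selects a given elite and flips exactly one given bit with probability at least $p=1/(en(N+n))$. The first claim follows as in~\cite{qian}: the smallest size $i$ of an elite never increases, and it decreases with probability at least $ip$.

For the second claim, let $\Psi$ be the sum of $\eta+g(z)$ over the occupied $z\in C_k$. This quantity never decreases and is at most $N(\eta+\tau)$. If the pair $(z,v)$ violates stability, then generating $M_z\cup\{v\}$ either fills a new cell or raises $g(z+b(v))$ by more than $\eta$. So while the archive is unstable, each iteration raises $\Psi$ by at least $\eta$ with probability at least $p$.
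\end{proof}

\begin{lemma}\label{lem:step}
In a $(\tau,\eta)$-stable archive, all cells of $C_k$ are occupied, and:
\begin{enumerate}
\item[(a)] If $x,z\in C_k$ and $x-z\in C_\infty$, then $g(x)\ge g(z)-(|x|-|z|)\eta$.
\item[(b)] If $z\in C_{k-1}$, $O\neq\emptyset$ is feasible with $f(O)\le\tau$, and $v$ is uniform in $O$, then
\[
\E\,g(z+b(v))\ge g(z)+\frac{\gamma}{|O|}\big(f(O)-g(z)\big)-\eta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z\in C_{k-1}$ be occupied and $v\in M_z$. Some item outside $M_z$ has the same feature as $v$. Stability for that item and monotonicity show that $z+b(v)$ is occupied and that Eq.~\eqref{eq:stable} holds for $v$ too. So it holds for all $v\in V$, and its right side is at least $g(z)-\eta$. Occupancy and (a) follow by induction.

For (b), it suffices to show that
\[
\sum_{v\in O}\big(\min\{f(M_z\cup\{v\}),\tau\}-g(z)\big)\ge\gamma\big(f(O)-g(z)\big).
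\]
All terms are non-negative. If one of the minima equals $\tau$, that term alone suffices. Otherwise $g(z)=f(M_z)$, and we apply Eq.~\eqref{eq:gamma} and monotonicity.
\end{proof}

The other three lemmas concern only the descriptor. We use three standard facts, in which $Y$ is a finite non-empty subset of an abelian group.
\begin{itemize}
\item The $j$-th root of the size of the $j$-fold sumset of $Y$ is non-increasing in $j$ (Pl\"unnecke; see~\cite{gmr}). Taking $Y=A\cup\{0\}$ gives, for $0\le j\le k$,
\begin{equation}\label{eq:plunnecke}
|C_{k-j}|\ge N^{1-j/k}\ge N\big(1-(j/k)\ln N\big).
\end{equation}
\item $|Y-Y|\le|Y+Y|^2/|Y|$, by Ruzsa's triangle inequality~\cite{taovu}.
\item If a function $\Phi$ of $h$ independent variables changes by at most 2 when one variable changes, then $\Pr[\Phi\le\E\Phi-t]\le e^{-t^2/(2h)}$ for $t\ge0$ (McDiarmid~\cite{mcdiarmid}).
\end{itemize}

Call $u\in C_\infty$ \emph{$q$-deep} if $u-s\in C_\infty$ for all $s\in C_q$. Deep cells play the role of interior points of the behavior space. The next lemma shows that a space with few cells has a large interior.

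\begin{lemma}\label{lem:deep}
If $q(\log_2N+1)\le k$, then at most $2Nq(\ln N)^2/k$ cells of $C_k$ are not $q$-deep.
\end{lemma}
\begin{proof}
Let $c_0=0$. As long as $c_{j-1}$ is not $q$-deep, choose $s_j\in C_q$ with $c_{j-1}-s_j\notin C_\infty$, and let $c_j=c_{j-1}+s_j$.

We claim that all subset sums of the $s_j$ are distinct. Otherwise, after cancelling common terms, $\sum_{i\in S}s_i=\sum_{i\in T}s_i$ for disjoint index sets $S$ and $T$, not both empty. Let $j$ be the largest index in $S\cup T$, say $j\in S$. Then
\[
c_{j-1}-s_j=\sum_{i<j,\ i\notin T}s_i+\sum_{i\in S\setminus\{j\}}s_i\in C_\infty ,
\]
which contradicts the choice of $s_j$.

If the process made $\lfloor\log_2N\rfloor+1$ steps, the subset sums would be more than $N$ distinct elements of $C_k$. So it stops at a $q$-deep cell $c$ with $|c|\le q\log_2N$. All cells in $c+C_{k-|c|}$ are $q$-deep. By Eq.~\eqref{eq:plunnecke}, at most $N|c|(\ln N)/k$ cells remain.
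\end{proof}

Let $\|u\|$ be the least number of terms needed to write $u$ as a signed sum of elements of $A$. This satisfies the triangle inequality, and $\|u\|\le q$ implies $u\in C_q-C_q$. For a non-empty solution $O$, let $Z_\ell=b(v_1)+\cdots+b(v_\ell)$, where the $v_i$ are independent and uniform in $O$. The next lemma shows that $Z_\ell$ and $b(O)$ lie close to multiples of a single cell.

\begin{lemma}\label{lem:line}
Let $1\le m=|O|\le k$, $h=\lceil m^{2/3}\rceil$ and $R=k^{2/3}(\sqrt{2\ln N}+4)$. There is a cell $z$ of size $h$ such that
\[
\big\|b(O)-\lfloor m/h\rfloor z\big\|\le R
\quad\text{and}\quad
\E\big\|Z_\ell-\lfloor \ell/h\rfloor z\big\|\le R\ \text{ for }0\le\ell\le m .
\]
\end{lemma}
\begin{proof}
Since $Z_h\in C_k$, it takes some value $z$ with probability at least $1/N$. McDiarmid's inequality for $\Phi=\|Z_h-z\|$ and $t=\E\Phi$ gives $\E\Phi\le\sqrt{2h\ln N}$.

A uniformly random $h$-subset $B$ of $O$ is obtained from $h$ independent draws by replacing each repeated draw with a random unused item. The expected number of replacements is at most $h^2/(2m)$. Hence $\E\|b(B)-z\|\le\sqrt{2h\ln N}+h^2/m$.

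Now cut either the $\ell$ draws or a random permutation of $O$ into blocks of $h$ items, leaving fewer than $h$ items over. By the triangle inequality, both quantities in the lemma are at most
\[
\frac mh\Big(\sqrt{2h\ln N}+\frac{h^2}{m}\Big)+h\le R,
\]
because $m^{2/3}\le h\le2m^{2/3}$.
\end{proof}

Call $x\in C_k$ \emph{$\eps$-regular} if, for every non-empty solution $O$ in $x$, there is an integer $\ell$ with $(1-\eps)|O|\le\ell\le|O|$ and $\Pr[x-Z_\ell\in C_\infty]\ge1-\eps$. Quantifying over every $O$ makes this notion independent of $f$.

\begin{lemma}\label{lem:regular}
For each $\eps\in(0,1)$ there is $\delta\in(0,1)$ such that, if $k$ is large enough in terms of $\eps$ and $N\le k^{\delta\ln k}$, then at most $k^{-1/12}N$ cells of $C_k$ are not $\eps$-regular.
\end{lemma}
\begin{proof}
Let $L=\lceil1/\eps\rceil\ge2$, $\delta=1/(500\ln(4L))$ and $q=\lfloor k^{3/4}\rfloor$. Since $\ln N\le(\ln k)^2$, we have $R=o(q)$. Let $U$ be the set of cells of size at most $k/2$ that are not $q$-deep. We first show that each irregular cell is close to $Lu$ for some $u\in U$, and then count such cells.

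Let $O$ be a non-empty solution in $x$, with $m$, $h$ and $z$ as in Lemma~\ref{lem:line}. Put
\[
p=\lfloor m/h\rfloor,\qquad p'=\lfloor p/L\rfloor,\qquad u=p'z,\qquad \ell=m-p'h .
\]
Then $|u|\le m/L\le k/2$, $\ell\ge(1-\eps)m$ and $\lfloor\ell/h\rfloor=p-p'$. By Lemma~\ref{lem:line},
\[
\E\|x-Z_\ell-u\|\le2R
\quad\text{and}\quad
\|x-Lu\|\le R+Lh\le q .
\]
By Markov's inequality, $x-Z_\ell\in u+C_q-C_q$ with probability at least $1-2R/q\ge1-\eps$. If $u$ is $q$-deep, this event implies $x-Z_\ell\in C_\infty$. Hence each irregular cell lies in $Lu+C_q-C_q$ for some $u\in U$.

Next, we find a scale at which the sets $C_r$ grow slowly. Let $r_i=q(4L)^i$, and let $J$ be the largest index with $r_J\le k^{7/8}$. For large $k$, we have $J\ge(\ln k)/(10\ln(4L))$. The product of the ratios $|C_{r_{i+1}}|/|C_{r_i}|$ over $0\le i<J$ is at most $N$. So some $r$ with $q\le r\le k^{7/8}$ satisfies
\begin{equation}\label{eq:growth}
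|C_{4Lr}|\le N^{1/J}|C_r|\le k^{1/50}|C_r| .
\end{equation}

Finally, we use Ruzsa's covering argument. Let $U_0$ be a maximal subset of $U$ whose translates $u+C_r$ are pairwise disjoint. These translates lie in $C_k$. None of their elements is $2r$-deep: if $u-t\notin C_\infty$ with $t\in C_q$, and $s\in C_r$, then $(u+s)-(s+t)\notin C_\infty$ and $s+t\in C_{2r}$. Thus, Lemma~\ref{lem:deep} gives
\[
|U_0|\,|C_r|\le4Nr(\ln N)^2/k\le4Nk^{-1/8}(\ln k)^4 .
\]
By maximality, $U\subseteq U_0+C_r-C_r$. So each irregular cell lies in $Lu+Y-Y$ for some $u\in U_0$, where $Y=C_{2Lr}$. Ruzsa's triangle inequality and Eq.~\eqref{eq:growth} give
\[
|Y-Y|\le|C_{4Lr}|^2/|C_r|\le k^{1/25}|C_r| .
\]
The number of irregular cells is therefore at most $4Nk^{1/25-1/8}(\ln k)^4$, which is less than $k^{-1/12}N$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:regular} with $\eps'=\eps/4$. Claim~1 follows from Lemmas~\ref{lem:time} and~\ref{lem:step} with $\tau=\eta=1$. It also settles the cells with $\OPT_x=0$.

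For Claim~2, let $x$ be an $\eps'$-regular cell with $\OPT_x>0$. Let $O$ be an optimal solution in $x$, let $m=|O|$, and let $\ell$ be given by regularity. Consider a $(\tau,\eta)$-stable archive with $\tau=\OPT_x$ and $\eta=\eps'\tau/k$. This archive is now fixed, and the only randomness is in $Z_\ell$. Applying Lemma~\ref{lem:step}(b) $\ell$ times, starting from $g(0)=0$, gives
\[
\E\,g(Z_\ell)\ge\big(1-(1-\gamma/m)^\ell\big)\tau-\ell\eta\ge(1-e^{-\gamma}-\eps')\tau-\ell\eta .
\]
With probability at least $1-\eps'$ we have $x-Z_\ell\in C_\infty$, and then $g(Z_\ell)\le g(x)+(m-\ell)\eta$ by Lemma~\ref{lem:step}(a). Otherwise $g(Z_\ell)\le\tau$. So $\E\,g(Z_\ell)\le g(x)+(m-\ell)\eta+\eps'\tau$, and
\begin{equation}\label{eq:cell}
f(M_x)\ge g(x)\ge(1-e^{-\gamma}-3\eps')\,\OPT_x .
\end{equation}
By Lemma~\ref{lem:time}, Eq.~\eqref{eq:cell} is reached from any archive containing $\emptyset$ in expected time at most $T=O(n(N+n)kN/\eps)$. By Markov's inequality, applied $i$ times, it still fails after $2iT$ iterations with probability at most $2^{-i}$. A union bound shows that it holds for all regular cells after expected time $O(T\log N)$. Adding the time to find $\emptyset$ gives the stated bound.

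Claim~3 is trivial if $\gamma\le\eps$, so let $\gamma>\eps$. Eqs.~\eqref{eq:qdstar} and~\eqref{eq:plunnecke} with $j=\lfloor k/\ln N\rfloor$ give
\[
\QD^*\ge\frac{\gamma N}{4e\ln N}\max_x\OPT_x .
\]
The irregular cells thus account for a fraction of at most $4e\,k^{-1/12}(\ln k)^2/\eps\le\eps'$ of $\QD^*$. Summing Eq.~\eqref{eq:cell} over the regular cells proves the claim.
\end{proof}

\subsection{Analysis of Separate Search}

We now show that this guarantee is out of reach if the cells are searched separately. As in the lower bounds of~\cite{nw,harshaw}, we hide a set of good items among many others. Here the hidden items stand out in small solutions, but not in typical solutions of size close to $k$.

Call a non-increasing sequence $\alpha:\{0,1,\ldots\}\to[0,1]$ with $\alpha(0)=1$ \emph{admissible} if $\gamma(\alpha(i)-\alpha(i+s))\le s(\alpha(i)-\alpha(i+1))$ for all $i,s\ge0$. Let $\nu=\lceil\sqrt k\rceil$. For an integer $m\ge1$, define
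\[
\beta_m(i)=\prod_{l=0}^{i-1}\Big(1-\frac{\gamma}{r_l}\Big),\qquad r_l=\max\{1,\min\{m,\,m+\nu-l\}\}.
\]

\begin{lemma}\label{lem:hide}
\begin{enumerate}
\item[(a)] If the sets $W_j\subseteq V$ are disjoint and the sequences $\alpha_j$ are admissible, then $1-\prod_j\alpha_j(|X\cap W_j|)$ is monotone and satisfies Eq.~\eqref{eq:gamma}.
\item[(b)] The sequence $\beta_m$ is admissible, and $\beta_m(m+\nu)\le m^{-\gamma}$. Also, $\beta_m(i)\le(1-\gamma/m)^i$, with equality for $i\le\nu$.
\item[(c)] Let $V$ be partitioned into pools of $k^4$ items, and let $H$ consist of an independent uniformly random $k$-subset of each pool. A fixed set of at most $k^2$ items contains more than $\nu$ items of $H$ with probability at most $k^{-\nu}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that the counts $i_j$ increase by $s_j$. By telescoping, the function gains at most $\sum_j(\alpha_j(i_j)-\alpha_j(i_j+s_j))\prod_{l\ne j}\alpha_l(i_l)$. By admissibility, this is at most $1/\gamma$ times the sum of the single-item gains.

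(b) We have $r_{i+l}\ge r_i-l$. So, for $s\le r_i$,
\[
\beta_m(i+s)\ge\beta_m(i)\prod_{l=0}^{s-1}\Big(1-\frac1{r_i-l}\Big)=\beta_m(i)\Big(1-\frac s{r_i}\Big).
\]
The resulting bound is trivial for $s>r_i$, and it implies admissibility. Next, $\beta_m(m+\nu)\le\prod_{r=1}^m(1-\gamma/r)\le m^{-\gamma}$. The last assertion holds because $r_l\le m$, with equality for $l\le\nu$.

(c) There are at most $k^{2\nu}$ ways to choose $\nu$ items of the set, and each choice lies in $H$ with probability at most $k^{-3\nu}$.
\end{proof}

\begin{example}\label{ex:sep}
Fix $\xi\in(0,1/4)$ and $D$ with $(1-\xi)^D<\xi$. There are $D$ pools of $k^4$ items, and the items of pool $i$ have the $i$-th unit vector of $\Z^D$ as their feature. Let $H$ be as in Lemma~\ref{lem:hide}(c). Put $m=\lfloor(1-2\xi)k\rfloor$, $w=k-m$,
\[
c_i=\Big(\frac{w}{k-i}\Big)^{1-\gamma}\ \ (0\le i<k),\qquad
\kappa=\Big(1+\frac{\gamma}{m}\sum_{i<m}c_i\Big)^{-1}.
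\]
Let $\alpha(i)=1-(\gamma\kappa/m)\sum_{l<i}c_l$ for $i\le m$, so that $\alpha(m)=\kappa$. Let $\alpha(i)=\kappa(1-\gamma/m)^{\min\{i,k\}-m}$ for $i\ge m$. The objective is
\[
f(X)=1-\alpha(|X\setminus H|)\,\beta_m(|X\cap H|).
\]
\end{example}

\begin{theorem}\label{thm:sep}
For all $\gamma\in(0,1]$ and $\eps>0$ there is $D$ such that the following holds for large $k$. For every separate search with at most $2^{\sqrt k}$ evaluations per cell, there is an instance of additive illumination with $n=Dk^4$ and $N=\binom{k+D}{D}$ on which, with probability at least $1-2^{-\sqrt k}$, its QD-Score ratio is at most $1/2+\eps$ if $\gamma=1$, and at most $\eps$ if $\gamma<1$.
\end{theorem}
\begin{proof}
We use Example~\ref{ex:sep}, and first check that $\alpha$ is admissible. From index $m$ on, its decrements are non-increasing, so consider $i<m$. The decrement at index $l$ is at most $(\gamma\kappa/m)c_l$ for $l<k$, with equality for $l<m$, and it is zero for $l\ge k$. The $c_l$ are non-decreasing. Hence the average of any number of consecutive decrements starting at $i$ is at most
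\[
\frac{\gamma\kappa}{m}\cdot\frac1{k-i}\sum_{l=i}^{k-1}c_l\le\frac{\gamma\kappa}{m}\cdot\frac{c_i}{\gamma},
\]
where we used $\sum_{j=1}^rj^{\gamma-1}\le r^\gamma/\gamma$. This is admissibility, so $f$ satisfies Eq.~\eqref{eq:gamma} by Lemma~\ref{lem:hide}.

Call a cell $x$ large if $|x|\ge(1-\xi)k$. For large $k$, this implies $|x|\ge m+\nu$. The fraction of cells that are not large tends to $(1-\xi)^D<\xi$. Each cell contains a subset of $H$, so $\QD^*\ge(1-\xi)(1-m^{-\gamma})N$.

In a large cell $x$, all solutions with at most $\nu$ items of $H$ have the same value
\[
1-\kappa(1-\gamma/m)^{|x|-m}\le1-\kappa+w/m .
\]
Fix the random bits of the algorithm for $x$, and answer all its evaluations with this value. The solutions that it evaluates or outputs are then independent of $H$. By Lemma~\ref{lem:hide}(c), the probability that one of them, for some large cell, has more than $\nu$ items of $H$ is at most $N(2^{\sqrt k}+1)k^{-\nu}\le2^{-\sqrt k}$. Outside this event the answers are correct, so these are the actual runs, and the QD-Score ratio is at most
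\[
\frac{\xi+1-\kappa+w/m}{(1-\xi)(1-m^{-\gamma})}.
\]
By averaging, the same probability bound holds for some fixed $H$.

As $k\to\infty$, we have $w/m\to2\xi/(1-2\xi)$. If $\gamma=1$, then $\kappa=1/2$. If $\gamma<1$, then
\[
1-\kappa\le\frac\gamma m\sum_{i<m}c_i\le\frac{w^{1-\gamma}k^\gamma}{m}\longrightarrow\frac{(2\xi)^{1-\gamma}}{1-2\xi}.
\]
In both cases, the theorem follows by choosing $\xi$ small enough.
\end{proof}

On the same instances, MAP-Elites attains $1-e^{-\gamma}-\eps$ in expected polynomial time by Theorem~\ref{thm:main}. The cells of small size contribute little to the QD-Score, but they are the ones in which the good items can be recognized. MAP-Elites passes these items on to the other cells.

\section{Fixed Feature Sets}\label{sec:fixed}

We now fix a finite set $A\subset\{1\}\times\Z^d$ and let $k$ grow. Let $D$ be the dimension of the span of $A$. For example, $D=1$ for the size descriptor, and counting the items in each of $D$ groups gives dimension $D$. The best QD-Score ratio turns out to be the following constant.

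\begin{definition}[Illumination Constant]\label{def:rho}
For a profile $p=(p_1,\ldots,p_L)$ of non-negative reals and $t\in[0,1]$, let $P(t)=\sum_{i\le tL}p_i$ and
\[
G(t)=\max\Big\{\sum_{i=1}^Lp_i\Big(1-\exp\Big(-\gamma L\sum_{j\ge i}\frac{t_j}{j}\Big)\Big):\ t_j\ge0,\ \sum_{j=1}^Lt_j=t\Big\}.
\]
Then $\rho(D,\gamma)$ is the infimum of $\int_0^1G(t)t^{D-1}dt\big/\int_0^1P(t)t^{D-1}dt$ over all $L$ and all profiles for which the denominator is positive.
\end{definition}

Here $P(t)$ models the optimal value at size $tk$. The quantity $G(t)$ is the value reached by drawing $t_jk$ items from an optimal solution of size $jk/L$, for $j=1,\ldots,L$ in turn.

We need some geometry. Identify the group generated by $A$ with $\Z^D$ so that the size remains the first coordinate. Let $\Theta$ be the convex hull of $A$, and let $K\subseteq\mathbb R^D$ be the cone over it. As observed by Khovanskii~\cite{khovanskii}, there is $c$ with
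\begin{equation}\label{eq:cone}
c+(K\cap\Z^D)\subseteq C_\infty\subseteq K\cap\Z^D .
\end{equation}
Indeed, rounding down the coefficients of a lattice point of $K$ writes it as an element of $C_\infty$ plus one of finitely many lattice points. Write each of the latter as a difference of two elements of $C_\infty$, and let $c$ be the sum of the subtracted elements.

Eq.~\eqref{eq:cone} has two consequences. First, for each $\theta$ in the relative interior of $\Theta$ there is a constant $\lambda_\theta$ such that
\begin{equation}\label{eq:interior}
\lambda\theta+y\in C_\infty\quad\text{whenever }\lambda\theta+y\in\Z^D\text{ and }\lambda\ge\lambda_\theta(1+\|y\|_2).
\end{equation}
Second, let $\theta$ be uniform in $\Theta$, and let $t\in[0,1]$ be independent of it with density $Dt^{D-1}$. Then $kt\theta$ is uniform in the part of $K$ with first coordinate at most $k$. This polytope differs from $C_k+[0,1)^D$ by a volume of $O(k^{D-1})$. Hence, uniformly over all $\phi:C_k\to[0,1]$, extended by zero to $\Z^D$,
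\begin{equation}\label{eq:rays}
\frac1N\sum_{x\in C_k}\phi(x)=\E\,\phi(\lfloor kt\theta\rfloor)+o(1),
\end{equation}
where rounding is coordinate-wise.

\subsection{Analysis of MAP-Elites}

The proof of Theorem~\ref{thm:main} compares an elite only with the optimum of its own cell. To reach $\rho(D,\gamma)$, we also use the optima of the other cells on the same ray.

\begin{theorem}\label{thm:fixed}
Fix $A$, $\gamma$ and $\eps>0$. For large $k$, on every instance of additive illumination with this set $A$, MAP-Elites reaches a QD-Score of at least $(\rho(D,\gamma)-\eps)\,\QD^*$ in expected time $O(n(N+n)(kN+\log n))$.
\end{theorem}
\begin{proof}
We may assume $\QD^*>0$, and scale $f$ so that $\max_x\OPT_x=1$. Fix a large integer $L$, and consider a $(1,\eta)$-stable archive with $\eta=1/(Lk)$. By Lemma~\ref{lem:time}, one is reached in the stated time. In it, $g(x)=f(M_x)$. Below, the $o(1)$ terms and the thresholds for $k$ do not depend on $f$.

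Fix $\theta$ in the relative interior of $\Theta$, and let $x_j=\lfloor(jk/L)\theta\rfloor$ for $0\le j\le L$. By Eq.~\eqref{eq:interior}, $x_j-x_{j-1}\in C_\infty$ for large $k$. So the $x_j$ are feasible cells, and the numbers $p_j=\OPT_{x_j}-\OPT_{x_{j-1}}$ form a profile with sum at most 1. (For smaller $k$, use the zero profile.) Denote its two functions by $P_\theta$ and $G_\theta$, and let $O_j$ be an optimal solution in $x_j$.

Fix also $t\in(0,1)$ with $tL\notin\Z$, and let $x=\lfloor kt\theta\rfloor$. Let $t_1,\ldots,t_L$ attain $G_\theta(t)$, and put $u_j=\gamma Lt_j/j$. For $j=1,\ldots,L$ in turn, draw $\ell_j=\lfloor(k-k^{2/3})t_j\rfloor$ independent uniform items $v$ from $O_j$. Let $Z$ be the sum of all the $b(v)$. We have $(1-\gamma/|O_j|)^{\ell_j}=e^{-u_j}+o(1)$. So Lemma~\ref{lem:step}(b) and summation by parts give
\begin{align*}
\E\,g(Z)+\eta\sum_j\ell_j
&\ge\sum_{j=1}^L\OPT_{x_j}(1-e^{-u_j})\,e^{-\sum_{l>j}u_l}-o(1)\\
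&=G_\theta(t)-o(1).
\end{align*}
Each draw is bounded and has mean $x_j/|x_j|=\theta+O(1/k)$. Hence $x-Z=k^{2/3}t\theta+y$ with $\E\|y\|_2=O(\sqrt k)$. By Eq.~\eqref{eq:interior} and Markov's inequality, $x-Z\in C_\infty$ with probability $1-o(1)$. Lemma~\ref{lem:step}(a) now gives
\[
g(x)\ge G_\theta(t)-1/L-o(1).
\]
Eq.~\eqref{eq:interior} also gives $x_{\lceil tL\rceil}-x\in C_\infty$ for large $k$, so
\[
\OPT_x\le P_\theta(t)+p_{\lceil tL\rceil}.
\]

Now average over $\theta$ and $t$ as in Eq.~\eqref{eq:rays}. The errors are bounded and tend to zero for almost all $(\theta,t)$, so their averages tend to zero. For each $\theta$, we have $\E_tG_\theta(t)\ge\rho(D,\gamma)\,\E_tP_\theta(t)$ by definition, and $\E_t\,p_{\lceil tL\rceil}\le D/L$. Therefore
\[
\frac1N\sum_{x\in C_k}f(M_x)\ge\rho(D,\gamma)\Big(\frac{\QD^*}{N}-\frac DL\Big)-\frac1L-o(1).
\]
Eq.~\eqref{eq:qdstar} with $j=\lfloor k/2\rfloor$ gives $\QD^*/N\ge(1-e^{-\gamma/2})2^{-D}-o(1)$. The theorem follows by choosing $L$ large enough.
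\end{proof}

\subsection{Analysis of Arbitrary Algorithms}

We next turn each profile into an instance on which no efficient algorithm exceeds $G$. The algorithm may now share all information between cells, and may evaluate $f$ on any set, feasible or not. It outputs at most one solution for each feasible cell. As in~\cite{rz}, the instance hides good solutions at several sizes at once.

\begin{example}\label{ex:hard}
Fix a profile $(p_1,\ldots,p_L)$. The items form classes $V_1,\ldots,V_L$, and each class has one pool of $k^4$ items for each element of $A$. Let $H$ be as in Lemma~\ref{lem:hide}(c), and let $m_j=\lfloor jk/L\rfloor$. Define
\begin{align*}
\Phi_j(X)&=(1-\gamma/m_j)^{|(X\cap V_j)\setminus H|}\,\beta_{m_j}(|X\cap V_j\cap H|),\\
f(X)&=\sum_{i=1}^Lp_i\min\Big\{1-\frac1k,\ 1-\prod_{j\ge i}\Phi_j(X)\Big\}.
\end{align*}
\end{example}

\begin{theorem}\label{thm:hard}
Fix $A$, $\gamma$ and $\eps>0$. For large $k$ and every algorithm with at most $2^{\sqrt k}$ evaluations, there is an instance of additive illumination with this set $A$ and $n=O(k^4)$ on which, with probability at least $1-2^{-\sqrt k}$, the algorithm's QD-Score ratio is at most $\rho(D,\gamma)+\eps$.
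\end{theorem}
\begin{proof}
Use Example~\ref{ex:hard} with a profile whose quotient in Definition~\ref{def:rho} is at most $\rho(D,\gamma)+\eps/2$. Geometric sequences are admissible. Eq.~\eqref{eq:gamma} is preserved by non-negative combinations. For monotone functions it is also preserved by truncation at a constant, since an item that reaches the constant accounts for the entire gain. So $f$ satisfies Eq.~\eqref{eq:gamma} by Lemma~\ref{lem:hide}.

Let $f_0$ be obtained from $f$ by replacing each $\Phi_j(X)$ with $(1-\gamma/m_j)^{|X\cap V_j|}$. This function does not depend on $H$. If $|X\cap V_j\cap H|\le\nu$, the replacement changes nothing. If $|X\cap V_j|>k^2$, both versions of $\Phi_j(X)$ are at most $e^{-\gamma k}\le1/k$, so all terms with $i\le j$ are truncated in both $f$ and $f_0$. By Lemma~\ref{lem:hide}(c), each fixed $X$ thus satisfies $\Pr[f(X)\ne f_0(X)]\le Lk^{-\nu}$.

Run the algorithm on $f_0$. Except with probability $(2^{\sqrt k}+N)Lk^{-\nu}\le2^{-\sqrt k}$, the two functions agree on all sets that it evaluates or outputs, and its run on $f$ is the same. By averaging, this bound holds for some fixed $H$.

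For a feasible $X$, the choice $t_j=|X\cap V_j|/k$ shows that $f_0(X)\le G(|X|/k)+o(1)$. On the other hand, each cell $x$ contains a subset of $V_j\cap H$. If $|x|\ge m_j+\nu$, this subset has value at least $\sum_{i\le j}p_i-o(1)$ by Lemma~\ref{lem:hide}(b). So $\OPT_x\ge P((|x|-\nu)/k)-o(1)$ whenever $|x|\ge\nu$.

By Eq.~\eqref{eq:rays}, the distribution of $|x|/k$ over the cells converges to the one with density $Dt^{D-1}$. Since $G$ is continuous and $P$ is a step function, the QD-Score ratio is at most $\rho(D,\gamma)+\eps/2+o(1)$.
\end{proof}

Take $L=\lceil\sqrt D\rceil+1$ and the profile whose only non-zero entry is $p_{L-1}=1$. Then $G\le1-e^{-\gamma L/(L-1)}$, so
\[
\rho(D,\gamma)\le\frac{1-e^{-\gamma L/(L-1)}}{1-(1-1/L)^D}\longrightarrow1-e^{-\gamma}\qquad(D\to\infty).
\]
Hence the constant in Theorem~\ref{thm:main} cannot be improved.

\begin{corollary}\label{cor:opt}
For all $\gamma\in(0,1]$ and $\eps>0$ there is a fixed set $A$, with $N$ polynomial in $k$, for which no algorithm with polynomially many evaluations guarantees an expected QD-Score ratio of $1-e^{-\gamma}+\eps$ for large $k$.
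\end{corollary}

Theorems~\ref{thm:fixed} and~\ref{thm:hard} match for every $A$ and $\gamma$. MAP-Elites does not know $\gamma$ and only compares objective values within a cell. Yet no algorithm with polynomially many evaluations has a better asymptotic guarantee, even one designed for the given features.

\section{Conclusion and Discussion}\label{sec:con}

We have analyzed the whole map produced by MAP-Elites for monotone approximately submodular objectives. Suppose that the descriptor is additive, each feature is carried by at least $k$ items, and there are $k^{o(\log k)}$ cells. Then the ratio $1-e^{-\gamma}$, known for the best solution, holds asymptotically in almost every cell and for the QD-Score. For fixed integer features, the QD-Score guarantee is asymptotically the best possible. For some descriptors, no efficient separate search can match it.

Several questions remain. We do not know whether exceptional cells really occur in Theorem~\ref{thm:main}, or how far its bound on $N$ can be relaxed. The threshold $k_0$ from our proof is very large, so the theorem says little about small budgets. The supply condition lets an elite move in any direction without losing value, and scarce features would need a different argument. Finally, applications often merge many behaviors into one cell. It would be useful to know how coarse the archive can be before its QD-Score stops being optimal.

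\end{document}
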